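# Synergy Lets Networks Approximate Any Phase Diagram of Trust in the Symmetric N-Player Trust Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of the symmetric N-player Trust Game show that synergy among investors helps trust on a square lattice and hinders it on scale-free networks. We ask which dependences of trust on the game parameters a network can produce. Fix the selection strength and the probability of the investor role, and take any compact rectangle of synergy factors $w>1$ and productivities $1/2<r<1$. We prove that every continuous function from this rectangle to $[0,1]$ is, to any prescribed accuracy in mean, the fraction of trustworthy investors on a single undirected, unweighted network. The dynamics are Fermi imitation without mutation, started from a random assignment of all four strategies. The prescribed fraction is reached in a time polynomial in the population size and lasts for a doubly exponential time. Our networks consist of large stars joined at their hubs. For $w\le1$ and $1/2<r<1$, all such networks instead obey a common law: with high probability, a trustworthy investing hub keeps its star for an exponential time, and trust spreads only through trustworthy non-investors.

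## I. Introduction

### A. Evolution of Trust in Groups

In a trust game, investors hand resources to trustees, who may return part of the proceeds or keep everything. Multi-player versions have been studied in well-mixed populations [1], [2] and on networks [3]. Lim and Masuda [4] introduced the symmetric N-player Trust Game (SNTG), in which everyone plays both roles. Investments accumulate with a synergy or discounting factor $w$, as in [5], and prosocial behaviour has productivity $r$.

They found that trust does not evolve in a well-mixed population, whereas on networks the effect of $w$ depends on the topology. In their simulations, synergy ($w>1$) enlarges the region of the $(w,r)$ plane in which trust evolves on the square lattice, and shrinks it on Barabási–Albert networks. On the lattice, trust is not even monotone in $r$. They also observed that placing trustworthy non-investors at hubs promotes investment.

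### B. Existing Theory and Rationale for a Universality Theorem

These findings raise the question of whether anything about the phase diagram is determined by the game itself. One might expect, for example, a limit on how often trust can appear and disappear as $w$ or $r$ increases.

Existing theory does not decide this question. The thresholds in [4] compare two payoffs in a fixed configuration, namely a straight border or the double star of [6]. Theory for arbitrary networks [7], [8] concerns weak selection. Beyond weak selection, the closest results are constructions for two-player games. Svoboda and Chatterjee [9] built networks that amplify cooperation in the Prisoner's Dilemma. Epperlein and Švígler [10] obtained arbitrarily long periodic orbits under deterministic imitation, and Chatterjee et al. [11] proved that such dynamics are PSPACE-hard to predict. The last two works choose the initial state as well as the graph.

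To our knowledge, no earlier result prescribes how the outcome on one network varies over a region of game parameters. The network has to respond correctly to every $(w,r)$, and it has to do so under noisy updating from a random initial state.

### C. Contributions

For $1/2<r<1$ and any fixed positive selection strength, we prove the following.

- On any compact parameter rectangle with $w>1$, every continuous phase diagram of trust is approximated by some network, from a polynomial time to a doubly exponential time (Theorem 1).
- Any two such diagrams are approximated by arbitrarily large networks that have the same degree sequence and differ in a bounded number of edges (Corollary 2).
- For $w\le1$, networks of large stars obey a law that does not depend on how their hubs are connected. It gives trustworthy non-investors a precise role (Theorem 2).

Stars as carriers of a strategy come from [6], and logic built from subgraphs appears in [11], [12]. Our last two layers follow the idea of approximating functions by layers of threshold elements [13].

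## II. Model

We use the SNTG of [4].

### A. Strategies

A strategy specifies whether to invest ($i$) or not ($n$), and whether to be trustworthy ($t$) or untrustworthy ($u$). We call $it$ and $iu$ *investing*, and $nt$ and $nu$ *non-investing*.

### B. Payoffs

Fix $p\in(0,1)$. In a group of $N$ players, a uniformly random set of $N_I=\min(\lceil pN\rceil,N-1)$ players are investors. The other $N_T=N-N_I$ are trustees. Let

$$V(m)=\frac{w^m-1}{w-1},$$

with $V(m)=m$ at $w=1$. If $m$ investors invest and $g$ trustees are trustworthy, the payoffs are

$$\Pi_i=\frac{g}{N_T}\left(1+\frac{rV(m)}{m}\right)-1,\qquad \Pi_n=0,\qquad \Pi_t=\frac{rV(m)}{N_T},\qquad \Pi_u=\frac{V(m)}{N_T}. \tag{1}$$

A player's payoff from the group is the expectation of (1) over the assignment of roles. As in [4], we take $1/2<r<1$, so that the game is a social dilemma.

### C. Structured Populations

*1) Fermi dynamics.* Players occupy the $Z$ nodes of a connected simple graph. Each node and its neighbours form a group. The payoff $P_x$ of node $x$ is summed over all groups containing $x$. At rate 1, node $x$ *proposes* a uniformly random neighbour $z$ and copies its strategy with probability

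$$\frac{1}{1+e^{-\beta(P_z-P_x)}},$$

where $\beta>0$ is fixed. This is the process of [4] in continuous time, measured in generations and without mutation. Let $y_{it}(t)$ be the fraction of $it$ players at time $t$. Under the *unbiased initial condition*, the initial strategies are independent and uniform.

*2) Hub networks.* Take a finite connected graph, the *backbone*, and call its nodes *hubs*. Attach leaves to each hub. A hub and its leaves form a *star*. In a *family of hub networks* $G_L$, the backbone is fixed, and the size of the group centred at each hub, divided by $L$, has a positive limit as $L\to\infty$. Thus $Z=\Theta(L)$. The double star is the case in which the backbone is one edge.

## III. Results

### A. Synergistic Payoffs

**Theorem 1.** *Fix $p\in(0,1)$ and $\beta>0$. Let $K=[w_0,w_1]\times[r_0,r_1]$, where $1<w_0<w_1$ and $1/2<r_0<r_1<1$. For every continuous $\varphi:K\to[0,1]$ and every $\varepsilon>0$, there are a family of hub networks $G_L$ and constants $C,c>0$ with the following property. For all sufficiently large $L$, under the unbiased initial condition,*

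$$\mathbb E\,\big|y_{it}(t)-\varphi(w,r)\big|\le\varepsilon\qquad\text{for all }(w,r)\in K\text{ and all }L^C\le t\le\exp(e^{cL}).$$

The network does not depend on $(w,r)$. For the proof, see Appendices A–F.

**Corollary 1.** *Fix $p$ and $\beta$, and let $\Omega$ be any open subset of the strip $(1,\infty)\times(1/2,1)$. There is a sequence of networks and observation times along which $y_{it}\to1$ in probability at every point of $\Omega$, and $y_{it}\to0$ in probability at every other point of the strip.*

*Proof.* Apply Theorem 1 to $\varphi_j=\min\{1,\,j\operatorname{dist}(\cdot,\mathbb R^2\setminus\Omega)\}$ with $\varepsilon=1/j$, on rectangles that exhaust the strip. ∎

For example, trust can prevail at low productivity and fail at high productivity. It can also switch on and off any number of times as synergy increases.

### B. Construction of the Network

The backbone has three parts. Appendix B specifies the constants and polynomials, none of which depends on $L$. Leaves are added so that each hub has the group size in Table I.

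*1) Units.* A *unit of width $k$* consists of $M$ disjoint cliques of $k$ *core hubs*, and a *leader* adjacent to all $Mk$ core hubs. There are $J$ units of width $k_1$, called *reservoirs*, and one of width $k_0$, called the *register*. In the first clique of each reservoir, $\alpha=Mk_0$ hubs are designated as *ports*. The first clique of the register has one port. For each reservoir $U$ and each other unit $U'$, a *relay from $U$ to $U'$* is adjacent to the ports of $U$ and the leader of $U'$.

*2) Sensors.* A *terminal* is a further hub adjacent to the port of the register. For an integer $d\ge0$, a terminal has *weight* $w^d$ if its group size $N$ satisfies $\lceil pN\rceil=\lceil 3pL\rceil+d$. For each *level* $\ell=1,\dots,n$, there are $I$ *sensors*. Sensor $j$ of level $\ell$ is adjacent to its own terminals, of total weight $f_{\ell j}(w)$, and to its own $Q_1$ *first mixers*. Each of these mixers is adjacent to its own terminals, of total weight $h_{\ell j}(w)$.

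*3) Outputs.* Each level has $Q_2$ *second mixers*, each adjacent to all $I$ sensors of the level. It also has $H$ *outputs*, each adjacent to all second mixers of the level. All outputs are adjacent to the same $I$ terminals of group size $2L$. Finally, every mixer of either kind is adjacent to every reservoir leader.

**Table I.** Hubs used in the construction.

| Hub | Group size | Function |
|---|---|---|
| Core hub | $4L$ | Generates the largest payoffs |
| Leader | $L$ | Imposes its strategy on its unit |
| Relay | $3L$ | Carries a strategy between units |
| Terminal | $3L+O(1)$ or $2L$ | Supplies $it$ and a calibrated payoff |
| Sensor | $2L$ | Compares $r$ with a function of $w$ |
| Mixer | $L$ | Offers $iu$ to sensors or outputs |
| Output | $L$ | Controls most of the population |

A fully investing group pays its members an amount exponential in its size. Imitation therefore runs mostly from the neighbours of large stars to the neighbours of smaller ones.

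The reservoirs freeze, some as $it$ and some as $iu$. The register selects $it$, because a large $it$ group pays $2r>1$ times as much as an $iu$ group. The terminals then become permanent sources of $it$.

Each sensor resists $iu$ when $r$ exceeds a prescribed function of $w$. However, trustworthy sensors also enrich the untrustworthy second mixers, which attack the outputs. We choose the sensors so that this indirect effect of $r$ cancels its direct benefit to the outputs, up to a small remainder. The remainder has the sign of $\varphi(w,r)-\ell/n$, so about $n\varphi(w,r)$ of the $n$ levels remain trustworthy.

**Corollary 2.** *For any two functions $\varphi$ and $\varphi'$ in Theorem 1, the two families can be chosen so that every node has the same degree in both, and the edge sets differ in $O(1)$ edges as $L\to\infty$.*

*Proof.* Include the sensors and mixers for both functions, with common constants, and join the outputs to only one of the two sets of second mixers. The unused set does not affect the proof of Theorem 1. Each unused second mixer has $H$ more leaves than its counterpart. Exchanging these leaves with the counterpart's $H$ outputs preserves all degrees and turns one network into the other. ∎

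### C. Linear and Sub-linear Payoffs

**Theorem 2.** *Fix $p\in(0,1)$, $\beta>0$, $0<w\le1$, $1/2<r<1$, and any family of hub networks. Let the leaves start with independent uniform strategies and the hubs with any given strategies. There is $c>0$ such that, with probability $1-o(1)$, the following hold for all $L^2\le t\le e^{cL}$.*

1. *Every star whose hub started as $it$ is entirely $it$.*
2. *If no hub started as $nt$, then no other star has an $it$ leaf.*
3. *If every hub started as $it$ or $nt$, and at least one as $it$, then the whole population is $it$.*

For the proof, see Appendix G. Under the unbiased initial condition, it follows that $\mathbb E\,y_{it}(t)\ge1/4-o(1)$ throughout this period. Within hub networks, the condition $w>1$ in Theorem 1 is therefore necessary.

The proof shows that $it$ takes over a star only if that star is $nt$. This provides a mechanism for the effect of $nt$ hubs observed in [4].

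## IV. Discussion

The opposite effects of synergy reported in [4] are two cases among all conceivable ones. For $w>1$ and $1/2<r<1$, the game alone imposes no shape on the phase diagram. In particular, there is no network-independent threshold, monotonicity or bound on the number of transitions. By Corollary 2, knowing the degree sequence does not restore any of these. A general statement about synergy and trust needs finer assumptions on the network.

Theorems 1 and 2 also locate a qualitative change at $w=1$. For $w\le1$, a hub draws large payoffs only from its own leaves. For $w>1$, it also draws them from adjacent stars, and the backbone can then control the direction of imitation.

Our results have limitations. The networks are engineered and the constants are very large, so Theorem 1 makes no prediction for lattices or Barabási–Albert networks. It describes a long-lived state and does not identify the strategy that eventually fixates. We have not treated mutation. Whether other classes of networks are universal for $w\le1$ remains open.

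## Appendix

In Appendices A–F, asymptotic notation refers to $L\to\infty$ with the backbone fixed. All estimates are uniform over $K$ and over the states concerned.

### A. Payoffs from a Large Group

Define the *yield* of a hub-centred group of size $N$ by $Y=\mathbb E[V(m)]/N$. Its largest possible value is $A(N)=V(N_I)/N$, attained when all members are investing. Put $A_j=A(jL)$. Then $A_1$ and the ratios $A_{j+1}/A_j$ grow exponentially in $L$. A terminal of weight $w^d$ has $A(N)=(w^d+o(1))A_3$. Let

$$a=\frac1{2w_1},\qquad b=\frac2{1-p}.$$

**Lemma 1.** *Let $\pi$ be a member's payoff from a hub-centred group, and let $L$ be large.*

*(a) We have $aY-2\le\pi\le2A(N)$. For a non-investing member, $\pi\le bY$.*

*(b) For fixed $N$, the yield is a non-increasing function of the number $j$ of non-investing members. Moreover, $Y\ge V(p(N-j))/N$, and for $j\ge1$,*

$$Y\le\Big(w_0^{-pj/2}+\frac{4}{p^2j}\Big)A(N).$$

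*(c) Suppose all members are investing and a fraction $\theta$ are $it$. Then $\pi=(r\theta+r+o(1))A(N)$ for an $it$ member, and $\pi=(r\theta+1+o(1))A(N)$ for an $iu$ member.*

*Proof.* (a) Exchanging the member's investor role with the role of a random trustee lowers $m$ by at most one. Since $V(m)=wV(m-1)+1$, we obtain $NY\le w\,\mathbb E[V(m)\mid\text{trustee}]+1$. By (1),

$$\pi\ge-1+\frac rN\,\mathbb E[V(m)\mid\text{trustee}]\ge aY-2.$$

Since $V(m)/m$ is increasing, an investor receives at most $V(N_I)/N_I$. A trustee receives at most $V(N_I)/N_T$. Averaging over the two roles gives $\pi\le2A(N)$. A non-investing member receives at most $\mathbb E[V(m)]/N_T\le bY$.

(b) Monotonicity is immediate, and the lower bound is Jensen's inequality. The hypergeometric variable $X=N_I-m$ has mean at least $pj$ and variance at most $j$. Also, $V(m)\le w^{-X}V(N_I)$. Apply Chebyshev's inequality to the event $X<pj/2$.

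(c) Set $m=N_I$ in (1). Given that the member is an investor, the mean of $g/N_T$ is $\theta+O(1/N)$. ∎

A leaf-centred group pays between $-1/2$ and $1$. We use three consequences repeatedly.

- A hub earns at least $a$ times the total yield of any collection of hub-centred groups containing it, minus $O(L)$.
- A leaf whose hub has group size $N$ earns at most $2A(N)+1$.
- A group with $O(1)$ non-investing members has yield $\Theta(A(N))$.

We say that $z$ *dominates* $x$ if $P_z-P_x\ge A_1$. We modify the process so that a node always copies a proposed neighbour that dominates it, and never copies one that it dominates. The original and modified processes can be coupled so that they separate at rate at most $Ze^{-\beta A_1}$. For small $c>0$, they therefore agree until time $\exp(e^{cL})$ with probability $1-o(1)$. It suffices to study the modified process.

### B. Choice of Constants

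For the units, set

$$k_0=\lceil4b/a\rceil,\qquad M=\lceil(b+6)/a\rceil,\qquad\alpha=Mk_0,\qquad k_1=\lceil6\alpha/a\rceil.$$

Choose an integer $n\ge\max(2,10/\varepsilon)$ and let $\delta=1/n$. Put $\pi_0=4^{-Mk_1-1}e^{-3Mk_1^2}$, and choose $J\ge2$ such that $2(1-\pi_0)^J\le\delta$.

We use the coordinate $v=2-1/r\in(0,1)$, for which

$$1+rv=2r,\qquad \frac{1+r}{2r}=\frac{3-v}{2}.\tag{A.1}$$

Regard $\varphi$ as a function of $(w,v)$, and extend it continuously to $[w_0,w_1]\times[0,1]$ with values in $[0,1]$. Choose $\eta>0$ such that $2\eta<\min(2-1/r_0,\,1-r_1)$ and

$$|\varphi(w,v)-\varphi(w,v')|\le\delta\quad\text{whenever }|v-v'|\le2\eta.\tag{A.2}$$

Choose an integer $I\ge1/(\eta\delta)$. For $1\le\ell\le n$ and $1\le j\le I$, define

$$v_{\ell j}(w)=\frac jI+\eta\Big(\varphi\big(w,j/I\big)-\ell\delta\Big).\tag{A.3}$$

There are nonzero polynomials $f_{\ell j},h_{\ell j}$ with nonnegative integer coefficients such that, on $[w_0,w_1]$,

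$$\Big|3-\frac{2f_{\ell j}(w)}{h_{\ell j}(w)}-v_{\ell j}(w)\Big|\le\eta\delta.\tag{A.4}$$

To obtain them, extend $(3-v_{\ell j})/2$ to a positive continuous function of $w/(1+w)\in[0,1]$. Its Bernstein polynomials converge uniformly and have the form $\sum_dc_dw^d/(1+w)^m$ with $c_d>0$. Approximate the $c_d$ by positive rationals and clear denominators.

By (A.3) and (A.4), $f_{\ell j}/h_{\ell j}\ge1-\eta$. The choice of $\eta$ then gives

$$(1+r)f_{\ell j}(w)>2r\,h_{\ell j}(w)\quad\text{on }K.\tag{A.5}$$

We choose $Q_2$, $Q_1$ and $H$, in that order, in Appendix F. Appendices C–E hold for all values of these three constants.

### C. Stability of Units

A unit is *charged* if its leader, its core hubs and the leaves of its core hubs are all investing. It is *uniform* if these nodes share one investing strategy.

**Lemma 2.** *In a charged unit, the leader dominates the core hubs, and the core hubs dominate their leaves and all terminals. In a charged reservoir, the leader dominates all its neighbours, and the core hubs dominate all relays. Consequently, a charged reservoir stays charged, its leader never changes strategy, and a uniform reservoir stays uniform.*

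*Proof.* Let $k$ be the width. At least $k/2$ hubs in each clique are not ports, and their groups have yield $A_4$. In units of $A_4$ and up to $o(1)$, Lemma 1 gives the following bounds.

- The leader earns at least $aMk/2\ge4k$.
- A core hub earns between $ak/2$ and $2k$.
- A relay earns at most $2\alpha$.
- A leaf, terminal or mixer earns at most $2$.

We have $ak/2\ge2b>4$ in every unit, and $ak_1/2\ge3\alpha$ in a reservoir. ∎

**Lemma 3.** *Suppose that all $k$ hubs of a clique are investing and that each belongs to a group of yield at least $L^2$. If these hubs have $R$ non-investing leaves in total, then $R$ decreases at rate at least $R/(2k)$.*

*Proof.* Take the star in the clique with the most non-investing leaves, and let $Y$ be the yield of its hub's group. The group of a non-port hub consists only of its leaves, the clique and the leader. Hence it has yield at least $Y$, by Lemma 1(b). The chosen hub therefore earns at least

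$$a\max(kY/2,L^2)-O(L)\ \ge\ \frac{ak}{4}Y+\frac a2L^2-O(L)\ \ge\ bY+1.$$

Its non-investing leaves earn at most $bY+1$. There are at least $R/k$ of them, and each copies the hub at rate at least $1/2$. ∎

### D. The Initial Phase

Let $\mathcal C$ be the set of states that contain a charged reservoir with an $it$ leader and a charged reservoir with an $iu$ leader. By Lemma 2, the process never leaves $\mathcal C$.

**Lemma 4.** *At time $L$, the process is in $\mathcal C$ with probability at least $1-\delta-o(1)$.*

*Proof.* With probability $1-o(1)$, every core hub starts with at least $3L/2$ investing leaves. Condition on such an assignment of the leaves, and fix $s\in\{it,iu\}$. Call a reservoir *active* if its leader has been $s$, and its core hubs have been investing, at all times so far. Initially the reservoirs are active independently, each with probability at least $4^{-Mk_1-1}$.

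In an active reservoir, the number $R\le4LMk_1$ of non-investing leaves of core hubs cannot increase. Every core group has yield at least $V(3pL/2)/(4L)$, which exceeds $A_1$ by an exponential factor. Thus the leader dominates its leaves, and Lemma 3 shows that $R$ decreases at rate at least $R/(2k_1)$.

Activity ends only if a core hub copies a non-investing leaf, or a hub of the reservoir copies another hub. The total rate of these events is at most $R/(3L)+D_0/L$, for a constant $D_0$. Define

$$\psi(R)=\prod_{j=1}^{R}\Big(1+\frac{2k_1}{3L}+\frac{2k_1D_0}{jL}\Big)^{-1}.$$

For large $L$ we have $\psi(R)\ge e^{-3Mk_1^2}$. For $R\ge1$,

$$\frac{R}{2k_1}\big(\psi(R-1)-\psi(R)\big)=\Big(\frac R{3L}+\frac{D_0}L\Big)\psi(R).\tag{A.6}$$

Let $\Psi_U=\psi(R)$ if reservoir $U$ is active, and $\Psi_U=0$ otherwise. An active reservoir with $R=0$ is charged and stays active. Together with (A.6), this shows that $\Psi_U$ has nonnegative drift in every state. Each update changes at most one $\Psi_U$, so $\prod_U(1-\Psi_U)$ is a supermartingale. Its initial mean is at most $(1-\pi_0)^J$.

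The probability that some reservoir is active with $R>0$ at time $L$ is $O(Le^{-L/(2k_1)})$. Hence the probability that no reservoir is then charged with leader $s$ is at most $(1-\pi_0)^J+o(1)$. Sum over the two values of $s$. ∎

### E. Convergence to a Settled State

Call a state in $\mathcal C$ *settled* if it satisfies the following conditions.

1. Every unit is uniform, and the register is $it$.
2. All relays are investing, and those from $it$ reservoirs to the register are $it$.
3. All terminals and their leaves are $it$.
4. All sensors, mixers and outputs, and their leaves, are investing.

**Lemma 5.** *The process never leaves the set of settled states.*

*Proof.* The reservoirs stay uniform by Lemma 2. Relays dominate their leaves, so they copy only ports and leaders. This preserves condition 2.

By Lemma 1(c), the leader of the register earns $(2r\alpha+o(1))A_4$. Any $iu$ relay adjacent to it comes from an $iu$ reservoir and earns $(\alpha+o(1))A_4$. Since $r_0>1/2$, the leader dominates these relays, as well as its own leaves. The core hubs of the register and their leaves have only $it$ neighbours.

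Terminals earn $\Theta(A_4)$, while their neighbours other than the port earn $O(A_3)$. Finally, the nodes in condition 4 have only investing neighbours. ∎

**Lemma 6.** *There is a constant $C_1$ such that, from any state in $\mathcal C$, the following holds with probability $1-o(1)$. Within time $L^{C_1}$, the process visits a settled state in which all nodes in condition 4 are $it$.*

*Proof.* We reach such a state by a bounded number of operations of two kinds.

In a *move*, a specified node copies a specified neighbour whose payoff is at least its own. The probability that this is the only update in a period of length $1/Z$ is $\Omega(L^{-2})$.

In a *wait*, no hub updates for time $4k_1\log L$. This has probability $L^{-O(1)}$. During a wait, leaves can only copy their hubs. A star that is entirely investing, or entirely of one strategy, therefore remains so. With conditional probability $1-o(1)$, a wait has two further effects:

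- Every hub that dominates its leaves throughout converts all of them.
- Every clique that satisfies the hypothesis of Lemma 3 throughout loses all its non-investing leaves.

Indeed, in both cases the expected number of leaves left unconverted is $O(L)\,L^{-2}$.

*Step 1: making a charged unit uniform.* Let each core hub copy the leader, and wait. Lemma 2 justifies these operations. Apply them to a charged $it$ reservoir $U$ and a charged $iu$ reservoir.

*Step 2: preparing relays.* Let every relay from $U$ copy a port, and wait. These relays and their leaves are now $it$, and each such relay earns $(2r\alpha+o(1))A_4$.

Apply Steps 3 and 4 to each remaining unit in turn. Let $k$ be its width and $z$ the relay from $U$ to it.

*Step 3: making the leader investing.* Suppose that the leader is non-investing. For each investing core hub in turn, let whichever of the hub and the leader earns less copy the other, breaking ties arbitrarily. If the leader becomes investing, the step is complete. Otherwise, all core hubs become non-investing.

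In the latter case, suppose that the groups of some clique have total yield at least $3A_4/a$. The hubs of this clique earn at least $3A_4-O(L)$ and dominate their leaves. One of the groups has yield at least $3A_4/(ak)$. By Lemma 1(b), it has at most $j_0$ non-investing members, for a constant $j_0$. Let one of its investing leaves copy the hub.

Each group can be selected at most $j_0+1$ times. After boundedly many moves, every clique therefore has total yield below $3A_4/a$. The leader then earns at most $(3bM/a+o(1))A_4$. Since $\alpha\ge4bM/a$, it earns less than $z$. Let it copy $z$.

*Step 4: charging the unit.* The group centred at $z$ is now fully investing. The leader thus earns at least $aA_3-O(L)$ and dominates its leaves. After a wait, its own group has yield $\Theta(A_1)\ge L^2$. Every core hub of the unit belongs to this group.

Suppose that at least $b/a$ cliques other than the first contain a non-investing hub. Among them, take the clique of smallest total yield $S$. A non-investing hub in it earns at most $bS+2A_1+O(L)$. The leader earns at least $bS+aA_3-O(L)$. Let that hub copy the leader, and repeat as long as possible.

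At the end, more than $M-1-b/a$ cliques without ports have only investing hubs. After a wait, all their groups have yield $A_4$. Since $a(M-1)-b>5$, the leader earns at least $(5k-o(1))A_4$ and dominates every core hub. Let the remaining non-investing core hubs copy it, and wait. The unit is now charged. Make it uniform as in Step 1.

*Step 5: setting the register.* Let every relay and every terminal copy an adjacent port. If the register is $iu$, its leader earns $(\alpha+o(1))A_4$, which is less than the relay from $U$ earns. In that case, let the leader copy this relay, repeat Step 1 for the register, and let the terminals copy the port again. After a wait, conditions 1–3 hold.

*Step 6: the remaining hubs.* Let every mixer copy the leader of $U$, and every sensor and output copy a terminal. Sensors and first mixers now earn $\Theta(A_3)$, and outputs earn $\Theta(A_2)$. A wait therefore converts their leaves. The second mixers then earn $\Theta(A_2)$, and another wait converts theirs.

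The number of operations is bounded independently of $L$ and of the starting state. The sequence thus takes time $O(\log L)$ and has probability at least $L^{-C_0}$, for a constant $C_0$. Since the process remains in $\mathcal C$, the Markov property permits repeated attempts. Take $C_1=C_0+2$. ∎

### F. Proof of Theorem 1

Let $T_0=L+L^{C_1}$. By Lemmas 4 and 6, the state in Lemma 6 is visited by time $T_0$ with probability at least $1-\delta-o(1)$. We condition on this event. We consider $t\ge2T_0$ and look back at most $O(L)$ in time, so all states that occur below are settled.

*1) Payoffs.* For a given level, let $\bar\theta$ be the average fraction of $it$ in the $I$ groups centred at its sensors. Lemma 1(c) gives the following payoffs, up to factors $1+o(1)$. We omit the indices of $f$ and $h$.

| Hub | Payoff as $it$ | Payoff as $iu$ |
|---|---|---|
| Sensor | $2rfA_3$ | $(1+r)fA_3$ |
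| First mixer | $2rhA_3$ | $(1+r)hA_3$ |
| Output | $2rIA_2$ | $(1+r)IA_2$ |
| Second mixer | $(r+r\bar\theta)IA_2$ | $(1+r\bar\theta)IA_2$ |

All these hubs dominate their leaves and are dominated by terminals and reservoir leaders. Sensors dominate second mixers.

Call a sensor the *target* of its first mixers, and an output a *target* of its second mixers. By (A.5) and $r_1<1$, an $iu$ target always dominates its $it$ mixers. By (A.1), the payoff of an $iu$ mixer minus that of an $it$ target is

$$\big(rh\,(3-2f/h-v)+o(1)\big)A_3\qquad\text{for a sensor},\tag{A.7}$$

$$\big(rI\,(\bar\theta-v)+o(1)\big)A_2\qquad\text{for an output}.\tag{A.8}$$

A leaf of a target copies its hub at every update. Considering its last update gives, for either strategy $s$,

$$\Pr(\text{leaf is }s\text{ at }t)\le e^{-L}+\sup_{t-L\le t'\le t}\Pr(\text{hub is }s\text{ at }t').\tag{A.9}$$

*2) Invasion of a target.*

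**Lemma 7.** *Let $x$ be a target of $Q$ mixers. Suppose that, at all times after $T_0$, each of these mixers that is $iu$ dominates all of its $it$ targets. Then $x$ is $it$ at time $t$ with probability at most $\gamma(Q)$. Here $\gamma(Q)\to0$ as $Q\to\infty$, and the function $\gamma$ does not depend on $Q_1$, $Q_2$, $H$ or $L$.*

*Proof.* Let $D$ bound both the number of terminals adjacent to a target and the number of backbone neighbours of a mixer other than its targets. It depends only on $I$, $J$ and the polynomials. Proposals along different directed edges are independent Poisson processes. For targets and mixers, their rates lie between $1/(2L)$ and $2/L$.

Fix an $iu$ reservoir leader and consider the interval $[t-\tau L,t]$. The probability that $x$ proposes a terminal in this interval is at most $2D\tau$. For each mixer of $x$, consider the event that all of the following occur:

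- The mixer proposes the fixed leader in the first half of the interval.
- It proposes no other backbone neighbour, except its targets, during the interval.
- The target $x$ proposes this mixer in the second half.

These $Q$ events are independent. Each has probability at least $q=(1-e^{-\tau/4})^2e^{-2D\tau}$.

On such an event, the mixer is $iu$ throughout the second half, so $x$ is $iu$ after proposing it. Thereafter, $x$ can return to $it$ only by copying a terminal. The probability that $x$ is $it$ at time $t$ is therefore at most $2D\tau+(1-q)^Q$. Let $\gamma(Q)$ be the infimum of this bound over $0<\tau\le1$. ∎

*3) Sensors.* Call sensor $(\ell,j)$ *resistant* if $v\ge v_{\ell j}(w)+2\eta\delta$, and *vulnerable* if $v\le v_{\ell j}(w)-2\eta\delta$.

By (A.4) and (A.7), a resistant $it$ sensor dominates its $iu$ mixers. It and its leaves are $it$ in the state of Lemma 6, and they remain $it$ for ever.

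A vulnerable sensor satisfies the hypothesis of Lemma 7. By (A.9), the expected fraction of $it$ in its group is at most $\gamma(Q_1)+o(1)$.

*4) Levels with $\ell\delta\ge\varphi(w,v)+5\delta$.* Every sensor with $j/I\le v+2\eta\delta$ is resistant. If $j/I\le v-2\eta$, this follows from $v_{\ell j}\le v-\eta$. Otherwise, (A.2) and (A.3) give $v_{\ell j}\le j/I-4\eta\delta\le v-2\eta\delta$.

There are at least $I(v+\eta\delta)$ such sensors, because $I\eta\delta\ge1$. Hence $\bar\theta\ge v+\eta\delta-o(1)$ at all times after $T_0$. By (A.8), Lemma 7 applies to the outputs of this level. Choose $Q_2$ such that $\gamma(Q_2)\le\delta$. Each of these outputs is then $it$ with probability at most $\delta$.

*5) Levels with $\ell\delta\le\varphi(w,v)-5\delta$.* By the symmetric calculation, every sensor with $j/I\ge v-2\eta\delta$ is vulnerable. At most $I(v-2\eta\delta)$ sensors are therefore not vulnerable. At each time considered, Markov's inequality gives

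$$\Pr(\bar\theta>v-\eta\delta)\le\frac{\gamma(Q_1)}{\eta\delta}+o(1).$$

By (A.8), an $it$ output can become $iu$ only by proposing a mixer at a moment when $\bar\theta>v-\eta\delta$. It proposes mixers at total rate at most $2Q_2/L$, and it copies a terminal at rate at least $1/L$. Looking back over a period of length $TL$, we obtain

$$\Pr(\text{output is }iu\text{ at }t)\le e^{-T}+\frac{2TQ_2\,\gamma(Q_1)}{\eta\delta}+o(1).$$

Choose the constant $T$, and then $Q_1$, so that the right-hand side is at most $\delta+o(1)$.

*6) Conclusion.* All output stars have the same size. Suppose that those in part 4 were entirely $iu$ and those in part 5 entirely $it$. The fraction of $it$ in the output stars would then be within $6\delta$ of $\varphi$, whatever happens at the other levels. By (A.9), the expected fraction of nodes in output stars that violate this supposition is at most $\delta+o(1)$.

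The number of hubs other than outputs does not depend on $H$. Choose $H$ so large that their stars contain at most a fraction $\delta$ of the population. Adding the probability of the event excluded at the start of this appendix gives

$$\mathbb E\,|y_{it}(t)-\varphi|\le9\delta+o(1)$$

for the modified process, uniformly over $K$ and $t\ge2T_0$. Since $10\delta\le\varepsilon$, the coupling in Appendix A proves Theorem 1 with $C=C_1+1$. ∎

### G. Proof of Theorem 2

We return to the original process, with fixed $w\le1$. Since $V(m)\le m$, every group pays each member $O(1)$. A leaf therefore earns $O(1)$. A hub with strategy $s$ earns $O(1)$ plus $\Gamma(s,s')$ for each leaf with strategy $s'$. In the order $it,iu,nt,nu$,

$$\Gamma=\frac12\begin{pmatrix}2r&r-1&r&-1\\1+r&0&r&-1\\r&r&0&0\\1&1&0&0\end{pmatrix}.$$

The diagonal is nonnegative, and all row sums are positive because $r>1/2$. Below, $c'$ denotes a small positive constant.

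*1) Each hub converts its leaves.* Let $\omega=\log\log L$ and $t_1=\log(L/\omega)$. In a star with $d$ leaves, let $R_s(t)$ count the leaves that started as $s$ and have not yet updated. Doob's inequality for the martingale $e^tR_s(t)$ shows that, with probability $1-o(1)$,

$$R_s(t)=(1+o(1))\,de^{-t}/4\qquad\text{uniformly for }t\le t_1.$$

Put $R=\sum_sR_s$. As long as the hub keeps its strategy and every updating leaf copies it, the hub earns at least $c'R-O(1)$. The probability of a first refusal before $t_1$ is thus at most $o(1)+\sum_{R\ge c'\omega}O(e^{-\beta c'R})=o(1)$. During this period, the hub changes strategy at rate $O(1/L)$.

After $t_1$, only $O(\omega)$ leaves differ from the hub. Each copies it at rate at least $e^{-O(\omega)}$, while the hub changes at rate $O(\omega/L)$. Hence, with probability $1-o(1)$, every star consists entirely of its hub's initial strategy at time $\sqrt L$.

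*2) Transitions between stars.* Call a state *pure* if each star has a single strategy. In a pure state, $it$ hubs earn $\Theta(L)$ and all other nodes earn $O(1)$. An $it$ hub therefore changes at rate $e^{-\Omega(L)}$. Every other hub copies each backbone neighbour at rate $\Theta(1/L)$.

Suppose that the hub of an $s'$ star, with $s'\ne it$, adopts $s\ne s'$. Let $R$ now count the leaves that differ from the hub. There are three cases.

- *$(s,s')$ is $(it,iu)$, $(it,nu)$ or $(iu,nu)$.* The hub earns $-\Theta(L)$. With probability $1-o(1)$, it reverts before any leaf changes.
- *$(s,s')$ is $(it,nt)$, $(iu,nt)$, $(nt,iu)$ or $(nu,iu)$.* The hub earns at least $c'R-O(1)$. Leaves convert at total rate $\Theta(R)$, and the hub copies one of them at rate $O(Re^{-\beta c'R}/L)$. The whole star becomes $s$ with probability $1-o(1)$.
- *$\{s,s'\}=\{nt,nu\}$.* All payoffs in the star are $O(1)$. Leaves convert at total rate $\Theta(R)$, and the hub copies one of them at rate $O(R/L)$. After each change of the hub, all leaves convert before its next change with probability bounded below. The star ends as $nt$ or $nu$, and as $s$ with probability bounded below.

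In every case, with probability $1-o(1)$, the state is pure again within time $\sqrt L$ and no hub proposes another hub meanwhile. In these transitions, no $it$ star is lost, and only $nt$ stars become $it$.

*3) Final states.* Delete the $it$ hubs from the backbone. Call a pure state *final* if the population has one strategy, or if each remaining component is entirely $iu$ or entirely $nu$.

From any pure state, a bounded sequence of transitions leads to a final state. In each component, spread $nu$ if it is present, otherwise spread $iu$ if it is present, and otherwise spread $it$ from an adjacent hub if there is one. Each of these transitions has probability bounded below. The number of transitions before a final state is therefore bounded in probability. With probability $1-o(1)$, a final state is reached by time $L^2$ using only the transitions in part 2.

From a final state, a hub outside the $it$ stars may temporarily copy $it$. It then earns $-\Theta(L)$, while every non-$it$ node earns $O(1)$. Its neighbours offer only $it$ and its former strategy. The hubs of $it$ stars continue to earn $\Theta(L)$. Thus all changes other than these temporary switches and their reversals have total rate $e^{-\Omega(L)}$. For small $c>0$, with probability $1-o(1)$ none occurs before time $e^{cL}$.

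This proves statement 1. If no hub starts as $nt$, then no $nt$ star ever arises, which proves statement 2. If only $it$ and $nt$ hubs are present, with at least one $it$, then the only reachable final state is entirely $it$. This proves statement 3. ∎

## References

[1] H. Abbass, G. Greenwood, and E. Petraki, "The N-player trust game and its replicator dynamics," *IEEE Trans. Evol. Comput.*, vol. 20, 2016.

[2] I. S. Lim and N. Masuda, "To trust or not to trust: Evolutionary dynamics of an asymmetric N-player trust game," *IEEE Trans. Evol. Comput.*, vol. 28, 2024.

[3] M. Chica, R. Chiong, M. Kirley, and H. Ishibuchi, "A networked N-player trust game and its evolutionary dynamics," *IEEE Trans. Evol. Comput.*, vol. 22, 2018.

[4] I. S. Lim and N. Masuda, "To be a truster or not to be: Evolutionary dynamics of a symmetric N-player trust game in well-mixed and networked populations," arXiv:2411.14845, 2024.

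[5] C. Hauert, F. Michor, M. A. Nowak, and M. Doebeli, "Synergy and discounting of cooperation in social dilemmas," *J. Theor. Biol.*, vol. 239, 2006.

[6] F. C. Santos, M. D. Santos, and J. M. Pacheco, "Social diversity promotes the emergence of cooperation in public goods games," *Nature*, vol. 454, 2008.

[7] B. Allen, G. Lippner, Y.-T. Chen, B. Fotouhi, N. Momeni, S.-T. Yau, and M. A. Nowak, "Evolutionary dynamics on any population structure," *Nature*, vol. 544, 2017.

[8] A. McAvoy and B. Allen, "Fixation probabilities in evolutionary dynamics under weak selection," *J. Math. Biol.*, vol. 82, 2021.

[9] J. Svoboda and K. Chatterjee, "Density amplifiers of cooperation for spatial games," *Proc. Natl. Acad. Sci. USA*, vol. 121, e2405605121, 2024.

[10] J. Epperlein and V. Švígler, "On arbitrarily long periodic orbits of evolutionary games on graphs," arXiv:1805.03849, 2018.

[11] K. Chatterjee, R. Ibsen-Jensen, I. Jecker, and J. Svoboda, "Complexity of spatial games," in *Proc. FSTTCS*, 2022, art. 11.

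[12] R. Ibsen-Jensen, K. Chatterjee, and M. A. Nowak, "Computational complexity of ecological and evolutionary spatial dynamics," *Proc. Natl. Acad. Sci. USA*, vol. 112, 2015.

[13] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Math. Control Signals Syst.*, vol. 2, 1989.
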